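\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\va}{\mathbf a}
\newcommand{\vx}{\mathbf x}

\title{The Eigengap Heuristic in Thresholding-Based Subspace Clustering:\\ A Sharp Threshold and a Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding-based subspace clustering (TSC) joins each data point to its $q$ nearest neighbors and estimates the number of subspaces from the largest gap in the Laplacian spectrum. We ask when this estimate is correct. Our model has $n$ noiseless, uniformly distributed points on each of $L$ subspaces of dimension $d\ge4$. Assuming no false connections and an explicit lower bound on $q$, we show that the estimate is correct with high probability if $n/q$ lies below an explicit critical value $\rho_d$. Above $\rho_d$ it is at least $Ld(d+1)/2$, although the graph has exactly $L$ components. For two subspaces with equal principal angles and unlimited data, we find the smallest angle at which some $q\gg\log n$ gives the correct count. It is asymptotic to $\sqrt{8\log d}/d$ as $d\to\infty$. Finally, we show that taking square roots of the eigenvalues removes both limitations, provided that $q$ is large enough.
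\end{abstract}

\section{Introduction}

Consider a set $\X=\X_1\cup\dots\cup\X_L$ of $N$ unit vectors in $\mathbb R^m$, with $\X_l$ contained in an unknown linear subspace $S_l$. Subspace clustering asks for the sets $\X_l$, and their number $L$ is part of the answer. The TSC algorithm of Heckel and B\"olcskei \cite{HB13} builds a nearest neighbor graph, estimates $L$ by the eigengap heuristic, and then applies spectral clustering.

Existing guarantees for TSC concern the graph. It has no edges between different subspaces when their affinities are small \cite{HB13}, and under further conditions its components are exactly the $\X_l$ \cite{HB15}. Li and Gu \cite{LG} analyze the spectral step for a related graph, with $L$ known. The estimation of $L$ has been regarded as easy once the graph is right. The eigengap heuristic is expected to work for pronounced clusters \cite[Sec.~8.3]{vL}, and \cite[Sec.~2.3]{HB15} states that a correct count follows automatically from correct components. This is true if one counts zero eigenvalues, the other estimator discussed there. The eigengap heuristic needs more: the $L$th gap must exceed every other gap.

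We know of no result that locates the largest gap for this graph. Lower bounds on the $L$th gap of neighborhood graphs, and rules that count the eigenvalues below a cutoff, appear in \cite{AC,ACL}. For threshold graphs on the sphere, \cite{LMSY,FZ} bound the largest nontrivial adjacency eigenvalue. In fixed dimension, the eigenvalues are known to converge for a fixed kernel \cite{KG} and for shrinking neighborhoods \cite{GGHS}.

\medskip\noindent{\bf Contributions:}
We work in the noiseless model of \cite[Thm.~2]{HB13}, with subspaces of equal dimension $d\ge4$ and clusters of equal size $n$. For graphs without false connections, we find the exact value of $\rho=n/q$ at which the eigengap heuristic breaks down. The result is nonasymptotic, and its constants do not depend on $d$. For fixed disjoint subspaces and $n^\gamma\le q\ll n$ with $\gamma>2/(d+1)$, we show that the heuristic returns an explicit multiple of $N/q$, to first order. Separating nearby subspaces requires a large $\rho$, so the threshold creates a resolution limit. We determine its leading term for pairs with equal principal angles. We then give a modified rule that has no critical value of $\rho$. The proofs, given in the appendices, rest on a closed form for the limiting spectrum and on a comparison of all its gaps.

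\medskip\noindent{\bf Notation:}
Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $(x)_i=x(x+1)\cdots(x+i-1)$, $x_+=\max(x,0)$, and $B_d=\int_0^1s^{(d-3)/2}(1-s)^{-1/2}ds$.

\section{The TSC algorithm}

Given $\X$ and an integer $q$, the algorithm of \cite{HB13} proceeds as follows.

\smallskip
{\bf Step 1:} Let $\mathcal T_j$ consist of the $q$ indices $i\ne j$ with the largest $|\langle\vx_i,\vx_j\rangle|$. Form the graph $G$ with weights $\mb A_{ij}=|\langle\vx_i,\vx_j\rangle|\,(1\{i\in\mathcal T_j\}+1\{j\in\mathcal T_i\})$.

{\bf Step 2:} With $\lambda_1\le\dots\le\lambda_N$ the spectrum of the normalized Laplacian of $G$, set $\hat L=\arg\max_{i<N}(\lambda_{i+1}-\lambda_i)$.

{\bf Step 3:} Run normalized spectral clustering with $\hat L$ clusters.

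\smallskip
We say that $G$ has \emph{no false connections} if no edge joins different sets $\X_l$. If the components of $G$ are the $\X_l$ and $\hat L=L$, then Step 3 returns the correct segmentation \cite[Prop.~4]{vL}.

\medskip\noindent{\bf Assumptions for performance analysis:}
All subspaces have dimension $d\ge4$. The $n$ points of $\X_l$ are $\mb U^{(l)}\va_j^{(l)}$, where $\mb U^{(l)}$ is an orthonormal basis of $S_l$ and the $\va_j^{(l)}$ are i.i.d.\ uniform on the unit sphere of $\mathbb R^d$. Thus $N=Ln$. Except in Sec.~\ref{sec:res}, we take $q<n$.

\medskip\noindent{\bf Size of a neighborhood:}
Let $\rho=n/q$, and let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. Define $\tau$ by $\PP(|t|\ge\tau)=1/\rho$ and put $\sigma=1-\tau^2$. Equivalently,
\begin{equation}\label{eq:sigma}
\frac1\rho=\frac1{B_d}\int_0^\sigma s^{(d-3)/2}(1-s)^{-1/2}\,ds .
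\end{equation}
Thus $\sigma$ is the squared sine of the angular radius of a typical neighborhood. It decreases in $\rho$.

\section{The critical sampling ratio}

Set
\[
\sigma_d=\frac{4(d+3)}{(d+2)(d+4)},
\]
and let $\rho_d$ be the corresponding value of $\rho$ in \eqref{eq:sigma}. Then $\rho_d\sim e^{3/2}\sqrt{2\pi}\,(d/4)^{d/2}$ as $d\to\infty$, and the first values are
\[
\begin{array}{c|cccccc}
d&4&5&6&7&8&9\\\hline
\rho_d&4.18&8.31&17.7&40.3&97.0&246
\end{array}
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, if $\rho\ne\rho_d$ and
\begin{equation}\label{eq:q}
q\ge\frac{C\log N}{\sigma^2(\sigma-\sigma_d)^2},
\end{equation}
then the following implication holds with probability at least $1-1/N$. If $G$ has no false connections, then its components are $\X_1,\dots,\X_L$, and

i. for $\rho<\rho_d$, we have $\hat L=L$ and TSC returns the correct segmentation;

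ii. for $\rho>\rho_d$, we have $\hat L\ge Ld(d+1)/2$.
\end{theorem}

By \cite[Thm.~2]{HB13}, false connections are absent with probability at least $1-3/N-Ne^{-cn}$ if $\rho\ge6$ and $\|{\mb U^{(k)}}^T\mb U^{(l)}\|_F/\sqrt d\le1/(13\log N)$ for all $k\ne l$. Under \eqref{eq:q}, Thm.~\ref{thm:main} extends this to a guarantee for all three steps when $6\le\rho<\rho_d$. For $d=4$, the entire range $\rho\ge6$ lies on the failure side. Markov's inequality gives $\sigma\ge1-\rho/d$, so for $d\ge2\rho+8$ condition \eqref{eq:q} reduces to $q\ge C\log N$.

The failure comes from the symmetry of the clusters. Each cluster contributes one zero eigenvalue, followed by $d(d+1)/2-1$ nearly equal eigenvalues that belong to the quadratic spherical harmonics. For $\rho>\rho_d$, the gap above this group is wider than the gap below it.

\section{Sparse graphs}

We next describe what $\hat L$ measures far beyond the threshold. Let
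\[
F_d(x)=\sum_{i\ge0}\frac{(-x^2/4)^i}{i!\,(\frac{d+1}2)_i},
\qquad
\kappa_d=\frac{2\,x_d^{\,d-1}}{(d-1)\,(d-1)!\,B_d},
\]
where $x_d$ is the first positive zero of $F_d''$. We will see that $d<x_d^2\le d+3$.

\begin{theorem}\label{thm:sparse}
Fix $L$ subspaces with $S_k\cap S_l=\{\mb0\}$ for $k\ne l$. Let $n\to\infty$ with $q/n\to0$ and $q/\log n\to\infty$. With probability tending to one, the components of $G$ are the $\X_l$. Nevertheless, $\hat L\to\infty$ in probability. If, in addition, $q\ge n^\gamma$ for a fixed $\gamma>2/(d+1)$, then
\[
\frac{\hat L}{N/q}\to\kappa_d\quad\text{in probability.}
\]
\end{theorem}

For given $N$ and $q$, the leading term of the estimate does not depend on the number of subspaces. For $d=4$, it is about $1.1\,N/q$. The divergence of $\hat L$ is a short consequence of \cite{GGHS}, whereas the limit requires control of the whole spectrum. The proof of divergence uses only that the edge weights in Step~1, before symmetrization, tend to one. It therefore also covers the weights $\exp(-2\arccos|\langle\vx_i,\vx_j\rangle|)$ of \cite{HB15}.

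\section{Resolution limit}\label{sec:res}

A small $q$ separates nearby subspaces but defeats Step 2, while a large $q$ merges them. We now ask whether some intermediate value always works. Take $L=2$ and ${\mb U^{(1)}}^T\mb U^{(2)}=\cos\phi\;\mb I$ with $0<\phi<\pi/2$, so that all principal angles equal $\phi$. We allow any $q\le N-1$ and make no assumption about false connections. Define
\[
b_\phi(\sigma)=(\cos\phi)^{2-d}\Big(1-\frac{\sin^2\phi}{\sigma}\Big)_+^{(d-1)/2}.
\]

\begin{theorem}\label{thm:res}
Fix $d$ and $\phi$, and let $n\to\infty$. For each $\epsilon\in(0,1)$ there is a $d_0(\epsilon)$ such that the following hold.

i. If $b_\phi(\sigma_d)\ge\sigma_d/3$, then $\PP(\hat L=2)\to0$ for every sequence $q=q(n)$ with $q/\log n\to\infty$. This applies, in particular, if $d\ge d_0(\epsilon)$ and $\phi\le(1-\epsilon)\sqrt{8\log d}/d$.

ii. If $d\ge d_0(\epsilon)$ and $\phi\ge(1+\epsilon)\sqrt{8\log d}/d$, then there is a $p>0$ such that $\PP(\hat L=2)\to1$ for $q=\lfloor pn\rfloor$.
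\end{theorem}

The effect is substantial in low dimension. The condition in part i holds for all $\phi\le42^\circ$ when $d=4$, and for all $\phi\le24^\circ$ when $d=9$. These subspaces are disjoint, so by Thm.~\ref{thm:sparse} Step 1 separates them perfectly for $\log n\ll q\ll n$. The limit is caused by Step 2 alone.

\section{A square-root rule}

On a compact homogeneous manifold, the gaps between Laplace eigenvalues grow at most like the square root of the eigenvalues; see \cite{Li} for gap estimates in that setting. This suggests replacing Step 2 by
\[
\tilde L=\arg\max_{i<N}\Big(\sqrt{\min(\lambda_{i+1},1)}-\sqrt{\min(\lambda_i,1)}\Big).
\]

\begin{theorem}\label{thm:sqrt}
There are absolute constants $c,C$ such that, for every $\rho>1$ and $q\ge C\sigma^{-2}\log N$, the following implication holds with probability at least $1-1/N$. If $G$ has no false connections, then its components are the $\X_l$ and $\tilde L=L$. The equality $\tilde L=L$ persists under every symmetric perturbation of the normalized Laplacian of norm at most $c\sigma$.

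If the square root is replaced by a fixed power greater than $1/2$, then, for fixed pairwise disjoint subspaces and $\log n\ll q\ll n$, the estimate tends to infinity in probability.
\end{theorem}

Take $q=\lceil n^\gamma\rceil$ with $4/(d+3)<\gamma<1$. By Thms.~\ref{thm:sparse} and \ref{thm:sqrt}, the modified algorithm then recovers any fixed family of pairwise disjoint subspaces with probability tending to one, however small their angles. Counting zero eigenvalues also does this, but a single false connection changes that count. The square-root rule keeps a tolerance to perturbations and needs no cutoff.

\appendix

\section{The limiting spectrum}

Let $0<\sigma\le1$ and $\bar t=\E[\,|t|\mid|t|\ge\tau]$. On the sphere with its uniform probability measure, consider the kernel
\[
w(\va,\va')=(\rho/\bar t)\,|\langle\va,\va'\rangle|\,1\{|\langle\va,\va'\rangle|\ge\tau\},
\]
which has mean one in each variable. By the Funk--Hecke formula, its integral operator vanishes on odd functions. On the spherical harmonics of degree $2j$, it has the eigenvalue
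\[
\mu_j=\E\big[w\cdot{}_2F_1(-j,j+\tfrac d2-1;\tfrac{d-1}2;1-t^2)\big].
\]
The dimensions $D_j$ of these spaces satisfy $D_0+\dots+D_j=\binom{2j+d-1}{d-1}$. Under the law tilted by $w$, the variable $s=1-t^2$ has density proportional to $s^{(d-3)/2}$ on $[0,\sigma]$. Its $i$th moment is $\sigma^i(\frac{d-1}2)_i/(\frac{d+1}2)_i$, and therefore
\begin{equation}\label{eq:mu}
\mu_j={}_2F_1\big(-j,\,j+\tfrac d2-1;\,\tfrac{d+1}2;\,\sigma\big).
\end{equation}
Clearly $|\mu_j|\le1$ and $\mu_j\to0$.

Put $g_j=\mu_j-\mu_{j+1}$, and let $\mu_j^+$ be \eqref{eq:mu} with $d+2$ in place of $d$. Let $Q_k$ be the Gegenbauer polynomial of degree $k$ and parameter $d/2$, normalized by $Q_k(1)=1$. Then $Q_{2j}(\tau)={}_2F_1(-j,j+\frac d2;\frac{d+1}2;\sigma)$. Comparing coefficients of $\sigma^i$ gives
\begin{equation}\label{eq:id}
g_j=\frac{(4j+d)\sigma}{d+1}\,\mu_j^+,\qquad
\mu_j=\frac{(2j+d-2)Q_{2j}(\tau)+2jQ_{2j-2}(\tau)}{4j+d-2}.
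\end{equation}
In particular,
\begin{equation}\label{eq:g01}
g_0=\frac{d\sigma}{d+1},\quad
g_1=\frac{(d+4)\sigma}{d+1}\Big(1-\frac{d+2}{d+3}\sigma\Big),\quad
\frac{g_0-g_1}{g_0}=\frac{(d+2)(d+4)}{d(d+3)}(\sigma-\sigma_d).
\end{equation}
The $\mu_j$ are normalized Jacobi polynomials in $1-2\sigma$ with parameters $(\frac{d-1}2,-\frac32)$. For $j\ge1$, their three-term recurrence \cite[(4.5.1)]{Sz} reads
\begin{equation}\label{eq:rec}
\alpha_jg_j-\beta_jg_{j-1}=\sigma\mu_j,
\end{equation}
where
\[
\alpha_j=\frac{(2j+d+1)(2j+d-2)}{(4j+d)(4j+d-2)}\in(0,1],\qquad
\beta_j=\frac{2j(2j-3)}{(4j+d-2)(4j+d-4)}.
\]
Note that $\beta_j>0$ for $j\ge2$.

We use three classical facts. Let $m_{k,r}$ be the modulus of the $r$th local extremum of $Q_k$ in $(-1,1)$, counted from the right. First, $m_{k,r}$ decreases in $r$ along $[0,1)$ \cite[Sec.~7.33]{Sz}. Second, $m_{k,r}>m_{k+1,r}$ for $k>r$ \cite{Szasz}. Third, the largest zero of $Q_k$ increases with $k$. Direct evaluation gives $m_{2,1}=\frac1{d+1}$ and $m_{4,2}=\frac3{(d+1)(d+3)}$.

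\begin{lemma}\label{lem}
Let $d\ge4$, and let $J\le\infty$ be the first index with $\mu_J<0$.

i. We have $g_j>0$ for $j<J$, and $|\mu_j|\le\frac1{d+1}\le\mu_1$ for $j\ge J$.

ii. If $\sigma\le\sigma_d$, then $\mu_2\ge1/15$ and $\mu_j\le\mu_2$ for all $j\ge2$.

iii. If $\sigma\ge\sigma_d$, then $g_j\le g_0(1-\sigma+\sigma_d)^{j/2}$ for $1\le j<J$.

iv. For $1\le j<J$, we have $\sqrt{1-\mu_{j+1}}-\sqrt{1-\mu_j}\le(\sqrt3-1)\sqrt{g_0}$.
\end{lemma}

\begin{proof}
\emph{i.} By \eqref{eq:g01}, $g_0,g_1>0$ and $\mu_1\ge\frac1{d+1}$, so $J\ge2$. Induction in \eqref{eq:rec} gives $g_j>0$ for $j<J$. Since $Q_{2j}\ge-m_{2,1}$ on $[0,1]$, \eqref{eq:id} gives $\mu_j\ge-\frac1{d+1}$ for all $j$. As $\mu_J<0$, one of $Q_{2J}(\tau)$ and $Q_{2J-2}(\tau)$ is negative. Hence $\tau$ lies below the largest zero of $Q_{2j}$ for every $j\ge J$. For these $j$ we have $Q_{2j}(\tau)\le m_{2j,2}\le m_{2J,2}$, and so
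\begin{equation}\label{eq:tail}
\mu_j\le m_{2J,2}\le m_{4,2}<\tfrac1{d+1}\qquad(j\ge J).
\end{equation}

\emph{ii.} The quadratic $\mu_2$ decreases in $\sigma$ on $[0,\frac{d+3}{d+4}]$, an interval that contains $\sigma_d$. Thus
\[
\mu_2\ge1-\frac{8d(d+3)}{(d+1)(d+2)(d+4)}.
\]
The right side equals $1/15$ for $d=4$ and exceeds $1/9$ for $d\ge5$. Hence $J\ge3$, and by part i and \eqref{eq:tail} it suffices to show that $m_{6,2}<1/15$. For $d\ge5$ we have $m_{6,2}<m_{4,2}\le1/16$. For $d=4$ we have $84\,Q_6(x)=448x^6-480x^4+120x^2-4$. The second extremum is at $x^2=(10-\sqrt{30})/28$, where this polynomial equals $4.74\ldots<84/15$.

\emph{iii.} Put $\Delta=\sigma-\sigma_d$. By \eqref{eq:g01}, $g_1\le(1-\Delta)g_0$. Next,
\[
\frac{d+1}\sigma(g_1-g_2)=-4+\frac{(d+4)(d+14)}{d+3}\,\sigma-\frac{(d+4)(d+6)(d+8)}{(d+3)(d+5)}\,\sigma^2
\]
is concave in $\sigma$. Its values at $1$ and at $\sigma_d$ are
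\[
\frac{d+4}{d+3}+\frac{d+8}{(d+3)(d+5)}
\quad\text{and}\quad
\frac{16}{d+2}\Big(3-\frac{(d+3)(d+6)(d+8)}{(d+2)(d+4)(d+5)}\Big).
\]
Both are positive, since the last fraction is at most $35/18$. Thus $g_2\le g_1$.

Let $e_j=\alpha_j-\beta_j$. Subtracting consecutive instances of \eqref{eq:rec} yields
\begin{equation}\label{eq:rec2}
\alpha_{j+1}(g_j-g_{j+1})=\beta_j(g_{j-1}-g_j)+(\sigma-e_j+e_{j+1})g_j .
\end{equation}
With $y=4j+d$, we have $e_j=\frac d{y-2}-\frac{(d+2)(d-4)}{y(y-2)(y-4)}$. For $j\ge2$, it follows that
\[
e_j-e_{j+1}\le\frac{4d}{(d+6)(d+10)}<\sigma_d .
\]
Induction in \eqref{eq:rec2} now gives $g_{j+1}\le(1-\Delta)g_j$ for $2\le j<J$. Therefore $g_j\le g_0(1-\Delta)^{\max(1,j-1)}$, which proves the claim.

\emph{iv.} By part i and \eqref{eq:id}, the numbers $\mu_0^+,\dots,\mu_j^+$ are positive. By part i in dimension $d+2$, they decrease. Put $\psi(j)=\sum_{i<j}(4i+d)=j(2j+d-2)$ and $z=\sigma\mu_j^+/(d+1)$. Then $1-\mu_j\ge z\psi(j)$ and $g_j=z(\psi(j+1)-\psi(j))$. Both the square root and $\sqrt\psi$ are concave, so
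\[
\sqrt{1-\mu_{j+1}}-\sqrt{1-\mu_j}\le\sqrt z\big(\sqrt{\psi(j+1)}-\sqrt{\psi(j)}\big)\le\sqrt z\big(\sqrt{2d+4}-\sqrt d\big).
\]
Finally, $2d+4\le3d$ and $zd\le g_0$.
\end{proof}

A \emph{gap} of $\Sigma=\{0,\mu_0,\mu_1,\dots\}$ is a bounded component of $\mathbb R\setminus\Sigma$. The top gap is $(\mu_1,1)$, of length $g_0$. Since $\mu_j\to0$, every gap lies between $\mu_j$ and $\mu_{j+1}$ for some $j$. Every other gap in $[0,1]$ lies in $(\mu_{j+1},\mu_j)$ for some $1\le j<J$. Every gap in $[-1,0]$ has length at most $\frac1{d+1}$.

\section{Concentration of the spectrum}

Let $G_0$ be the graph obtained by running Step 1 on each $\X_l$ separately. Almost surely, $G=G_0$ whenever $G$ has no false connections.

\begin{proposition}\label{prop}
Let $\delta=\sqrt{(\log N)/q}\le c$ and $\eta=C_2\delta$, with $C_2$ a suitable absolute constant. List the numbers $1-\mu_j$ with $|\mu_j|>\eta$, each $LD_j$ times. This list has fewer than $N$ entries. Complete it with ones to length $N$, and sort it as $\lambda_1^*\le\dots\le\lambda_N^*$. With probability at least $1-1/N$, the normalized Laplacian eigenvalues of $G_0$ satisfy $\max_i|\lambda_i-\lambda_i^*|\le C\delta$.
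\end{proposition}

The nonzero differences $\lambda^*_{i+1}-\lambda_i^*$ are lengths of gaps of $\Sigma$, except next to the added ones. There they exceed the length of a gap by at most $\eta$.

\begin{proof}
By a union bound, it suffices to treat one cluster $\va_1,\dots,\va_n$. We call an event \emph{likely} if its probability is at least $1-N^{-K}$, where the absolute constant $K$ can be made as large as needed by adjusting the other constants. We use two matrix inequalities.

(a) Let $\mb y_1,\dots,\mb y_n\in\mathbb R^r$, $r\le N$, be i.i.d.\ with $\|\mb y_i\|^2\le R$ and second moment matrix $\mb S$. Then it is likely that
\[
\Big\|\frac1n\sum_i\mb y_i\mb y_i^T-\mb S\Big\|\le C\Big(\sqrt{\frac{R\|\mb S\|\log N}n}+\frac{R\log N}n\Big).
\]
This is the matrix Bernstein inequality \cite[Thm.~6.1.1]{Tr}.

(b) Let $X_i$ be at most $N$ independent positive semidefinite operators with $\tr X_i\le R$ and $\|\sum\E X_i\|\le M$. Then it is likely that $\|\sum X_i\|\le C(M+R\log N)$. To see this, apply the intrinsic Chernoff bound \cite[Thm.~7.2.1]{Tr} with the majorant $\sum\E X_i+(M+R\log N)P$, where $P$ is a rank-one projection. Its intrinsic dimension is at most $N+1$. The bound passes to separable Hilbert spaces by finite-dimensional compression.

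\smallskip\emph{Moments of the kernel.}
The density of $|t|$ is proportional to $(1-x^2)^{(d-3)/2}$, and $1-(x+u)^2\le(1-x^2)(1-u^2)$ for $x,u\ge0$. Hence
\[
\PP(|t|\ge\tau+u\mid|t|\ge\tau)\le e^{-(d-3)u^2/2}.
\]
Also $\bar t\ge\max(\tau,\E|t|)$ and $\E|t|\ge\sqrt{2/(\pi d)}$. For every $\va$ and $k\ge1$, it follows that
\begin{equation}\label{eq:mom}
\E\,w(\va,\cdot)^k\le(C\sqrt k)^k\rho^{k-1}.
\end{equation}
In particular, $\sum_jD_j\mu_j^2=\E w^2\le C_0\rho$. The number $r$ of eigenvalues of modulus above $\eta$ is therefore at most $C_0\rho/\eta^2<n$.

\smallskip\emph{From neighbors to a threshold.}
Write $t_{ij}=\langle\va_i,\va_j\rangle$. Let $\mb W$ have zero diagonal and entries $w(\va_i,\va_j)/n$. Define $\tau_\pm$ by $\PP(|t|\ge\tau_\pm)=(1\mp C_1\delta)/\rho$, taking $\tau_-=0$ if the right side exceeds one. Condition on $\va_j$ and use Bernstein's inequality and \eqref{eq:mom}. For $C_1$ large, it is likely that for every $j$:
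\begin{itemize}
\item fewer than $q$ of the $|t_{ij}|$, $i\ne j$, reach $\tau_+$, and at least $q$ reach $\tau_-$;
\item at most $4C_1\delta q$ of them lie in $[\tau_-,\tau_+)$;
\item $|\sum_i\mb W_{ij}-1|\le C\delta$.
\end{itemize}
The entries of $\mb A/(2q\bar t)-\mb W$ then vanish unless $|t_{ij}|\in[\tau_-,\tau_+)$. They are bounded by $\tau_+/(q\bar t)\le2/q$, because $\tau_+(1-C_1\delta)\le\bar t$ by Markov's inequality. This symmetric matrix thus has absolute row sums, and hence norm, at most $C\delta$. The degrees of $\mb A$ are $2q\bar t\,(1+O(\delta))$. So the normalized adjacency matrix is within $C\delta$ of $\mb W$ in norm.

\smallskip\emph{The large eigenvalues.}
Let $\mb f(\va)\in\mathbb R^r$ collect orthonormal bases of the harmonic spaces with $|\mu_j|>\eta$, and let $\mb\Lambda$ be the diagonal matrix of their eigenvalues. Put
\[
w_1(\va,\va')=\mb f(\va)^T\mb\Lambda\mb f(\va'),\qquad
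\mb W_1=\big[w_1(\va_i,\va_j)/n\big]_{i,j},\qquad
\mb G=\frac1n\sum_i\mb f(\va_i)\mb f(\va_i)^T.
\]
The nonzero eigenvalues of $\mb W_1$ are those of $\mb G^{1/2}\mb\Lambda\mb G^{1/2}$. By the addition theorem, the squares of the basis functions of degree $2j$ sum to $D_j$. In particular, $|w_1|\le\tr|\mb\Lambda|\le C_0\rho/\eta$.

Fix $s\in\eta\mathbb Z\cap[2\eta,2]$. Obtain $\mb\Lambda'$ by moving the entries of $\mb\Lambda$ in $(s-\eta,s+\eta)$ either all to $s+\eta$ or all to $s-\eta$. Let $\mb V=\mb\Lambda'(s\mb I-\mb\Lambda')^{-1}$, so that $\|\mb V\|\le2s/\eta$. An entry $\mu$ of $\mb\Lambda$ becomes an entry $\mu'$ with $|\mu'|\le3|\mu|$. If $|\mu'|\le s/2$, then $|\mu'/(s-\mu')|\le6|\mu|/s$. Otherwise $|\mu|\ge s/6$ and $|\mu'/(s-\mu')|\le3|\mu|/\eta$. Both bounds are at most $18\mu^2/(s\eta)$, so
\[
\tr|\mb V|\le18C_0\rho/(s\eta).
\]
Apply (a) to the vectors $|\mb V|^{1/2}\mb f(\va_i)$, whose squared norm is $\tr|\mb V|$. For $C_2$ large, it is likely that
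\[
\big\||\mb V|^{1/2}(\mb G-\mb I)|\mb V|^{1/2}\big\|\le C(\delta/\eta+\delta^2/\eta^2)<1 .
\]
With $\mb G_u=\mb I+u(\mb G-\mb I)$ and $0\le u\le1$, this gives
\[
\det(s\mb I-\mb G_u^{1/2}\mb\Lambda'\mb G_u^{1/2})=\det(s\mb I-\mb\Lambda')\det(\mb I-u\mb V(\mb G-\mb I))\ne0 .
\]
No eigenvalue crosses $s$ as $u$ runs from $0$ to $1$. By monotonicity in $\mb\Lambda$, the number of eigenvalues of $\mb W_1$ above $s$ therefore lies between $\#\{i:\mb\Lambda_{ii}\ge s+\eta\}$ and $\#\{i:\mb\Lambda_{ii}>s-\eta\}$. Take a union bound over the at most $N$ values of $s$, and repeat the argument for $-\mb\Lambda$. The sorted eigenvalues of $\mb W_1$ are then within $5\eta$ of the sorted entries of $\mb\Lambda$, padded with zeros.

\smallskip\emph{The remainder.}
This part follows the decoupling and matrix Chernoff method of \cite{FZ}; see also \cite{LG}. The kernel $w_2=w-w_1$ has operator norm at most $\eta$, and $\E w_2(\va,\cdot)^2\le C_0\rho$ for every $\va$. Let $\mb H$ have zero diagonal and entries $w_2(\va_i,\va_j)/n$. The diagonal of $\mb W_1$ is bounded by $C_0/(q\eta)\le C\delta$, so it remains to show that $\|\mb H\|\le C\eta$ is likely.

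Fix $I\subseteq\{1,\dots,n\}$. Let $\mb H_I$ be the block with rows in $I$ and columns outside $I$, and call its columns $\mb h_j$. Conditionally on $\va_j$, Bernstein's inequality and \eqref{eq:mom} make it likely that
\[
\sum_{i\ne j}\big(w(\va_i,\va_j)^2+w_1(\va_i,\va_j)^2\big)\le C\Big(n\rho+\frac{\rho^2\log N}{\eta^2}\Big)\le Cn\rho .
\]
Thus $\|\mb h_j\|^2\le C/q$ for all $j$.

Put $u_i=w_2(\va_i,\cdot)\in L^2$. Then $\|u_i\|^2\le C_0\rho$ and $\|\E\,u_i\otimes u_i\|\le\eta^2$. By (b), it is likely that $\|n^{-1}\sum_{i\in I}u_i\otimes u_i\|\le C\eta^2$. The Gram matrix $n^{-1}[\langle u_i,u_{i'}\rangle]$ has the same norm. Conditionally on $(\va_i)_{i\in I}$, it dominates $\sum_j\E\,\mb h_j\mb h_j^T$, and the columns are independent. Applying (b) to $\mb h_j\mb h_j^T1\{\|\mb h_j\|^2\le C/q\}$ shows that $\|\mb H_I\|\le C\eta$ is likely.

Since $\E\|\mb H_I\|_F^2\le C_0N$, the Cauchy--Schwarz inequality gives $\E(\|\mb H_I\|-C\eta)_+\le\sqrt{C_0}\,N^{(1-K)/2}$. For a uniformly random subset $I$, with the blocks padded by zeros, $\mb H=4\E_I\mb H_I$. Jensen's and Markov's inequalities, together with $\eta\ge N^{-1/2}$, finish the proof.
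\end{proof}

\section{Proofs of the theorems}

\subsection*{Proof of Theorem \ref{thm:main}}

Put $\Delta=|\sigma-\sigma_d|$. By \eqref{eq:q}, both $\eta$ and the error in Prop.~\ref{prop} are at most $g_0\Delta/20$. The graph $G_0$ has at least $L$ components, and $\lambda_{L+1}\ge g_0(1-\Delta/20)>0$. Its components are therefore the $\X_l$.

Let $\sigma>\sigma_d$. Since $d\sigma_d\ge7/3$, we have $\frac1{d+1}\le\frac37g_0$. By Lemma~\ref{lem}, every gap of $\Sigma$ other than the top one has length at most $g_0(1-\Delta/2)$. Hence $\lambda_{L+1}-\lambda_L$ is the unique largest difference.

Let $\sigma<\sigma_d$. By Lemma~\ref{lem}.ii, the list $\lambda^*$ starts with $L$ zeros and $LD_1$ copies of $g_0$, followed by $g_0+g_1$. By \eqref{eq:g01}, $g_1\ge g_0(1+\Delta)$. The difference at index $L(1+D_1)=Ld(d+1)/2$ thus exceeds all earlier differences. \qed

\subsection*{Proof of Theorem \ref{thm:sparse}}

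Here $\delta\to0$ and $\sigma\to0$, and \eqref{eq:sigma} gives
\begin{equation}\label{eq:asy}
\sigma^{(d-1)/2}\sim\frac{(d-1)B_d}{2\rho},\qquad 1-\tau_\pm^2\sim\sigma .
\end{equation}
Inner products across subspaces are bounded away from $\pm1$, while $\tau_-\to1$. So $G=G_0$ with probability tending to one.

\smallskip\emph{Divergence.}
We use the following consequence of \cite[Thm.~2 and Cor.~1]{GGHS}. Draw $n$ uniform points from a closed connected submanifold of Euclidean space of dimension $k\ge3$. Join those within Euclidean distance $\ell$, where $(\log n/n)^{1/k}\ll\ell\ll1$. For fixed $i$, the $i$th eigenvalue of the unnormalized graph Laplacian, divided by $n\ell^{k+2}$, then converges in probability. The limit is the $i$th Laplace--Beltrami eigenvalue times a positive constant independent of $i$.

The map $\va\mapsto\va\va^T/\sqrt2$ embeds real projective space isometrically, with Euclidean distance $\sqrt{1-t^2}$. Its Laplace--Beltrami eigenvalues are $2j(2j+d-2)$, with multiplicities $D_j$. By the proof of Prop.~\ref{prop}, within a cluster all degrees are $2q(1+o(1))$, and for $i\ne j$,
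\[
2\tau_+1\{|t_{ij}|\ge\tau_+\}\le\mb A_{ij}\le2\cdot1\{|t_{ij}|\ge\tau_-\}.
\]
By the min-max principle and \eqref{eq:asy}, each $\lambda_i/\sigma$ with $i$ fixed converges in probability. The limits are a common positive multiple of $j(2j+d-2)$, with multiplicities $LD_j$. So $\lambda_{L+1}>0$, which identifies the components. The gaps of the limiting sequence are unbounded, so $\hat L\to\infty$.

\smallskip\emph{The steepest point of $F_d$.}
Let $h=-F_d'=xF_{d+2}/(d+1)$ and $v=h/x$. From $F_d''+(d/x)F_d'+F_d=0$ and the same equation for $d+2$, we get
\[
h''+\frac dx\,h'+\Big(1-\frac d{x^2}\Big)h=0,\qquad -x^{d+2}v'(x)=\int_0^xy^{d+2}v(y)\,dy .
\]
We have $h'(0)=v(0)=\frac1{d+1}$. As long as $h'>0$, the function $v$ is positive and decreasing. On this interval $h'=v+xv'\le v\,(1-x^2/(d+3))$. Thus $x_d^2\le d+3$, and
\begin{equation}\label{eq:Fx}
F_d(x_d)\ge1-\frac{x_d^2}{2(d+1)}\ge\frac3{10}>\frac1{d+1}.
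\end{equation}
At $x_d$ we have $h''\le0<h$, so $x_d^2\ge d$. Equality would give $h''(x_d)=0$ and $h'''(x_d)<0$, contradicting $h'>0$ on $(0,x_d)$. By the differential equation, $h^2+h'^2/(1-d/x^2)$ is strictly decreasing for $x>\sqrt d$. Hence $x_d$ is the unique maximizer of $|h|$ on $[0,\infty)$.

\smallskip\emph{The limit.}
Write $x=2j\sqrt\sigma$. Dominated convergence in the series \eqref{eq:mu}, together with \eqref{eq:id}, gives
\[
\mu_j=F_d(x)+o(1),\qquad g_j=2\sqrt\sigma\,(h(x)+o(1)),
\]
uniformly for bounded $x$. A normalized Gegenbauer polynomial of degree $k$ and fixed parameter $\zeta>0$ is $O((k\theta)^{-\zeta})$ at $\cos\theta$, for $0<\theta\le\pi/2$ \cite[Thm.~7.32.2]{Sz}. With $\zeta=d/2+1$, this bound and \eqref{eq:id} give $|g_j|=O(\sqrt\sigma\,x^{-d/2})$ for $x\ge1$.

Thus $\sup_j|g_j|\sim2\sqrt\sigma\,h(x_d)$, and this size is attained asymptotically only if $2j\sqrt\sigma\to x_d$. For such $j$, \eqref{eq:Fx} and Lemma~\ref{lem}.i show that $(\mu_{j+1},\mu_j)$ is a gap of $\Sigma$, with exactly $\mu_0,\dots,\mu_j$ above it. The condition $\gamma>2/(d+1)$ and \eqref{eq:asy} give $\delta=o(\sqrt\sigma)$. By Prop.~\ref{prop}, with probability tending to one, $\hat L=L\binom{2j+d-1}{d-1}$ for some $j$ with $2j\sqrt\sigma=x_d+o(1)$. Hence
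\[
\hat L\sim\frac{L\,x_d^{\,d-1}}{(d-1)!\,\sigma^{(d-1)/2}}\sim\kappa_dL\rho=\kappa_d\frac Nq ,
\]
as claimed. \qed

\subsection*{Proof of Theorem \ref{thm:res}}

By passing to subsequences, we may assume that $q/n\to p\in[0,2]$. Thm.~\ref{thm:sparse} covers $p=0$. For $p>0$, redefine $\tau\in[0,1)$ by
\[
\PP(|t|\ge\tau)+\PP(|t|\cos\phi\ge\tau)=p,
\]
and put $\sigma=1-\tau^2$. This is a bijection between $p\in(0,2]$ and $\sigma\in(0,1]$.

Across the two clusters, the thresholded inner product is $\cos\phi\,|t|\,1\{|t|\ge\tau/\cos\phi\}$. This is a multiple of the kernel $w$ with parameter $\sigma'=(\sigma-\sin^2\phi)_+/\cos^2\phi$. Since $\E|t|1\{|t|\ge\tau\}$ is proportional to $\sigma^{(d-1)/2}$, the ratio of the mean weight across clusters to the mean weight within a cluster is
\[
b=\cos\phi\,(\sigma'/\sigma)^{(d-1)/2}=b_\phi(\sigma).
\]
Let $\nu_j$ be \eqref{eq:mu} evaluated at $\sigma'$. If $\sigma'=0$, then $b=0$ and $\nu_j=1$.

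By Hoeffding's inequality, the $q$th largest absolute inner product of each point tends to $\tau$, and the degrees divided by $n$ tend to a common limit, uniformly over the points. As in Prop.~\ref{prop}, we may therefore replace the neighbor rule by the threshold $\tau$, with error $o(1)$ in norm. Following \cite{KG}, truncate the harmonic expansions of the two bounded kernels at a large fixed degree. The expected squared Frobenius error is arbitrarily small. By the law of large numbers, the empirical Gram matrices of the retained harmonics tend to $\mb I$. Consequently, the sorted numbers $(1+b)(1-\lambda_i)$ are approximated uniformly, in probability, by
\begin{equation}\label{eq:two}
\mu_j+b\nu_j\quad\text{and}\quad\mu_j-b\nu_j,\qquad\text{each with multiplicity }D_j,
\end{equation}
truncated near zero and padded with zeros.

The values for $j=0$ are $1\pm b$. By Lemma~\ref{lem}.i, $|\mu_j|\le\mu_1$ and $|\nu_j|\le\nu_1$ for $j\ge1$. So the largest remaining value is $\mu_1+b\nu_1$, and it has multiplicity at least two. Put
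\[
\Gamma=(1-b)-(\mu_1+b\nu_1)=g_0-b(1+\nu_1).
\]
If $\Gamma\le0$, the second difference in the sorted list \eqref{eq:two} is zero and the first is positive, so $\PP(\hat L=2)\to0$. If $\Gamma>0$, the first two differences are $2b$ and $\Gamma$.

\smallskip\emph{Part i.}
Assume that $\Gamma>0$. We find a difference larger than $\Gamma$.

If $\sigma<\sigma_d$, Lemma~\ref{lem}.ii shows that the interval $(\mu_2+b\nu_1,\mu_1-b\nu_1)$ contains neither zero nor any value in \eqref{eq:two}. Its length is $g_1-2b\nu_1>\Gamma$, since $g_1>g_0$ and $\nu_1\le1$.

Now let $\sigma\ge\sigma_d$. The hypothesis implies $\sin^2\phi<\sigma_d\le7/12$, so $b_\phi(1)=\cos\phi>1/3$. The function $\log(b_\phi(\sigma)/\sigma)$ is concave in $\log\sigma$ on $[\sigma_d,1]$ and is at least $\log(1/3)$ at both ends. Hence $3b\ge\sigma>g_0$, which gives $2b>\Gamma$.

Finally, if $\phi\le(1-\epsilon)\sqrt{8\log d}/d$, then $b_\phi(\sigma_d)\ge d^{-(1-\epsilon)^2-o(1)}$ as $d\to\infty$. This exceeds $\sigma_d/3$ for large $d$.

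\smallskip\emph{Part ii.}
Choose $p$ so that $\sigma=(1+\epsilon)\sigma_d$. Since $\sigma'/\sigma=(1-\tan^2\phi\,(1-\sigma)/\sigma)_+$, we have, as $d\to\infty$,
\[
b\le\exp\Big(-\frac{d-1}2\,\phi^2\,\frac{1-\sigma}\sigma\Big)\le d^{-1-\epsilon+o(1)}=o(g_0).
\]
Thus $\Gamma\sim g_0$. For large $d$, it exceeds both $2b$ and $\frac1{d+1}+b$. The latter bounds all gaps on the negative axis.

Every remaining gap is crossed by a step of the sequence $\mu_1+b\nu_1,\ \mu_1-b\nu_1,\ \mu_2+b\nu_2,\dots$, stopped when it first becomes negative. Such a step has length at most $2b$, or length $g_j-b(\nu_j+\nu_{j+1})$ with $1\le j<J$. It therefore suffices to show that
\[
g_0-g_j>b\,(2-\nu_j-\nu_{j+1})\qquad(1\le j<J).
\]
By Lemma~\ref{lem}.iii, the left side is at least $c\epsilon g_0\min(1,j/d)$. By \eqref{eq:id}, $1-\nu_j\le\min(2,\sigma j(2j+d-2)/(d+1))$. As $\sigma\le8/d$, the right side is at most $Cb\min(1,j/d)$. The inequality follows from $b=o(g_0)$. \qed

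\subsection*{Proof of Theorem \ref{thm:sqrt}}

Let $f(x)=\sqrt{\min(x_+,1)}$, so that negative eigenvalues created by a perturbation are treated as zero. Then $|f(x)-f(y)|\le\sqrt{|x-y|}$. We have $f(\lambda^*_{L+1})-f(\lambda^*_L)\ge\sqrt{g_0}$. By Lemma~\ref{lem}.iv, every other difference $f(\lambda^*_{i+1})-f(\lambda^*_i)$ is at most $(\sqrt3-1)\sqrt{g_0}+\sqrt\eta$.

Since $g_0\ge4\sigma/5$, we can choose the constants so that $\eta$ and the total eigenvalue error are at most $g_0/400$. This error consists of the bound in Prop.~\ref{prop} and, by Weyl's inequality, the norm of the perturbation. As $5/20<2-\sqrt3$, the difference at index $L$ is the unique largest one. Also $\lambda_{L+1}>0$, so the components are the $\X_l$.

For a power $\zeta>1/2$, the increments of $(j(2j+d-2))^\zeta$ are unbounded. The divergence argument in the proof of Thm.~\ref{thm:sparse} then applies unchanged. \qed

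\end{document}
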